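# Continual minimization of nonconvex finite sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider continual finite-sum minimization, in which smooth functions $f_1,\dots,f_n$ arrive one at a time and every prefix average must be approximately minimized. Mavrothalassitis et al. (2024a) introduced the problem for strongly convex functions and left open what happens without that assumption. We determine its gradient complexity for nonconvex functions, up to logarithmic factors. At small accuracy $\epsilon$, finding an $\epsilon$-stationary point of every prefix costs $\tilde\Theta(\min\{B/\Delta,\,G/\epsilon,\,n\})$ times as much as finding one for the final sum. Here $\Delta$ bounds the initial gap, while $B\ge\Delta$ and $G$ bound how much two components differ in value and in gradient. For bounded losses, all $n$ problems can thus be solved for nearly the price of one. If the prefixes satisfy the Polyak–Łojasiewicz inequality with constant $\mu$ and condition number $\kappa$, the complexity of keeping the optimality gap below $\epsilon$ is $\tilde\Theta(\min\{\kappa\rho^2,\ \kappa\rho\sqrt n,\ n^2+\kappa n^{3/2}\})$, where $\rho=G/\sqrt{\mu\epsilon}$. The upper bounds extend to deletions and to adaptively chosen streams. The lower bounds hold for all randomized algorithms, even those that can query the whole stream in advance.

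## 1 Introduction

Training sets change as examples are collected, corrected and retired, and a deployed model should fit the current set at all times. Mavrothalassitis et al. (2024a) formalized this task as *continual finite-sum minimization*. After seeing $f_1,\dots,f_i$, an algorithm must output an approximate minimizer of $g_i=\frac1i\sum_{j\le i}f_j$, and its cost is the total number of component gradients it evaluates. Their analysis needs strong convexity, and they single out its removal as a direction for further research.

We settle the nonconvex version of the problem for two standard goals: approximate stationarity, and approximate optimality under the Polyak–Łojasiewicz (PL) condition. The new difficulty is that a small change in the data can destroy a stationary point and force a long descent to the next one. We determine how often this can happen and how much it costs. Our contributions are as follows.

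1. **Stationary points:** We show that solving every prefix costs a factor $\tilde\Theta(\min\{B/\Delta,G/\epsilon,n\})$ more than solving the last one. The overhead is at most polylogarithmic when $B=\mathcal O(\Delta)$. When $B=\infty$, retraining from scratch on a geometric schedule is essentially optimal.
2. **The PL condition:** We give matching bounds in the stream length, the accuracy and the condition number. With the other parameters fixed, the cost is $\tilde{\mathcal O}(\sqrt{n/\epsilon})$, which improves on the earlier $\mathcal O(n/\sqrt\epsilon)$.
3. **General updates:** Both upper bounds hold for any sequence of weightings of the data, at a cost governed by its path length in total variation.
4. **Unrestricted lower bounds:** We place many independent hard problems in one stream so that a query helps with only one of them. Every component is smooth and every prefix is PL. We make no linear-span assumption on the algorithm.

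**Related Work.** For strongly convex components, Mavrothalassitis et al. (2024a) use $\tilde{\mathcal O}(n/\epsilon^{1/3}+1/\sqrt\epsilon)$ gradients and prove lower bounds for span-based methods. A follow-up manuscript reports $\mathcal O(n/\sqrt\epsilon)$ gradients under the PL condition (Mavrothalassitis et al., 2024b; we quote its abstract from memory). For stationary points we know of no earlier bound beyond rerunning a static method such as SPIDER (Fang et al., 2018) or PAGE (Li et al., 2021).

Our algorithm uses the recursive estimator of Nguyen et al. (2017) and the normalized steps of Fang et al. (2018). It gives each update a budget proportional to its size, as Gokhale et al. (2026) do for slowly varying sequences, refining Dharangutte and Musco (2021). Step-dependent batches also appear in Arjevani et al. (2020).

Our lower bound uses the random directions of Woodworth and Srebro (2016), a chain in the style of Carmon et al. (2020), and the device of confining noise to the last active link from Arjevani et al. (2023). Static lower bounds under mean-squared smoothness are due to Fang et al. (2018) and Zhou and Gu (2019), and under the PL condition to Yue et al. (2023) and Bai et al. (2024). We build our own static instance because we need further properties of it, and we claim no priority for the static case.

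## 2 The dynamic minimization problem

We first set up a problem that contains the continual one. There are components $f_j:\mathbb R^d\to\mathbb R$, and a **query** $(j,x)$ returns $f_j(x)$ and $\nabla f_j(x)$. For a distribution $P$ over components, write $g_P=\mathbb E_{j\sim P}f_j$. At stage $i=1,\dots,m$ we are given a distribution $P_i$ supported on at most $n$ components. We may query any component that has appeared so far, and we must output a point $x_i$ for the objective $g_i=g_{P_i}$. The **path length** of the sequence is
$$V=\sum_{i=2}^m\mathrm{TV}(P_i,P_{i-1}).$$
In the **continual problem**, $m=n$ and $P_i$ is uniform on $[i]$, so $V\le\log n$. For a sliding window of $n$ points, $V\le m/n$.

**Definition 1 (Regular Family).** The components are **$(L,G,B)$-regular** if every $\nabla f_j$ is $L$-Lipschitz, and every difference $f_j-f_{j'}$ is $G$-Lipschitz and has oscillation (supremum minus infimum) at most $B\in(0,\infty]$.

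For example, this covers $L$-smooth components that consist of a shared regularizer plus a $G/2$-Lipschitz loss with values in $[0,B/2]$. A $2L$-smooth function of oscillation $B$ has squared gradient norm at most $4LB$. Our complexity bounds therefore assume, without loss of generality, that
$$G^2\le4LB.\tag{1}$$
We call $g(x)-\inf g$ the **gap** of $x$. The function $g$ is **$\mu$-PL** if $\|\nabla g(x)\|^2\ge2\mu(g(x)-\inf g)$ for all $x$.

Let $\alpha=\mathrm{TV}(P,P')>0$, and draw $J\sim(P-P')_+/\alpha$ and $J'\sim(P'-P)_+/\alpha$. Then $g_P-g_{P'}=\alpha\,\mathbb E[f_J-f_{J'}]$, so
$$\|\nabla g_P(x)-\nabla g_{P'}(x)\|\le G\alpha\qquad\text{and}\qquad\operatorname{osc}(g_P-g_{P'})\le B\alpha.\tag{2}$$

**Table 1:** Complexity of the continual problem, up to logarithmic factors. Sections 4 and 5 give the parameter ranges.

| Goal | Effective sample size $N$ | Final sum only | All prefixes |
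|---|---|---|---|
| gradient norm $\le\epsilon$ | $\min\{n,G^2/\epsilon^2\}$ | $\sqrt N L\Delta/\epsilon^2$ | $\sqrt N L\Delta/\epsilon^2\cdot\min\{B/\Delta,G/\epsilon,n\}$ |
| gap $\le\epsilon$ under PL | $\min\{n,\rho^2\}$ | $N+\kappa\sqrt N$ | $\min\{\kappa\rho\sqrt N,\ n^2+\kappa n^{3/2}\}$ |

### 2.1 Tracking gradients along a path

Our algorithms make a sequence of *requests* $(x_t,Q_t)$, each asking for an estimate of $\nabla g_{Q_t}(x_t)$. The **step size** of a request is
$$a_t=L\|x_t-x_{t-1}\|+G\alpha_t,\qquad\text{where }\alpha_t=\mathrm{TV}(Q_t,Q_{t-1}).$$
Draw $I\sim Q_t$, and draw $J,J'$ as above for the pair $(Q_t,Q_{t-1})$. Set
$$Y_t=\nabla f_I(x_t)-\nabla f_I(x_{t-1})+\alpha_t\big(\nabla f_J(x_{t-1})-\nabla f_{J'}(x_{t-1})\big),$$
omitting the last term if $\alpha_t=0$. This vector costs at most four queries, has norm at most $a_t$, and has mean $\nabla g_{Q_t}(x_t)-\nabla g_{Q_{t-1}}(x_{t-1})$.

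**Theorem 1 (Gradient Tracking).** Let $\eta\le G$, $N_\eta=\min\{n,G^2/\eta^2\}$ and $\ell=10\log(2U/\delta)$. On any adaptively chosen sequence of at most $U$ requests, with probability at least $1-\delta$ Algorithm 1 satisfies $\|v_t-\nabla g_{Q_t}(x_t)\|\le\eta$ for all $t$. Its number of queries is
$$\mathcal O\Big(\ell N_\eta+\sum_{t\ge2}\Big(1+\ell\min\Big\{N_\eta,\ \sqrt{N_\eta}\,\frac{a_t}\eta\Big\}\Big)\Big).$$

> **Algorithm 1: Track**
>
> To *refresh*, set $\Gamma\gets0$. If $n\le G^2/\eta^2$, compute $v_t=\nabla g_{Q_t}(x_t)$ exactly. Otherwise let $v_t$ average $\nabla f_I(x_t)$ over $\lceil\ell N_\eta\rceil$ independent draws $I\sim Q_t$.
>
> On the first request, refresh. On request $t\ge2$:
> 1. Set $\gamma_t\gets a_t/(\eta\sqrt{N_\eta})$.
> 2. If $\Gamma+\gamma_t\ge1$, refresh.
> 3. Otherwise set $\Gamma\gets\Gamma+\gamma_t$, and let $v_t$ be $v_{t-1}$ plus the average of $k_t=\lceil\ell N_\eta\gamma_t\rceil$ independent copies of $Y_t$. If $k_t=0$, keep $v_t=v_{t-1}$.

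*Proof.* From one refresh until the next, the error is a martingale with one increment per sample. The squared bounds on the increments of the refresh sum to at most $\eta^2/\ell$. Update $t$ has $k_t$ increments of norm at most $2a_t/k_t$, whose squared bounds sum to $4a_t^2/k_t\le4\gamma_t\eta^2/\ell$. Since $\Gamma<1$, the total is at most $5\eta^2/\ell$. By Lemma 5 in Appendix A, the error exceeds $\eta$ before the next refresh with probability at most $2e^{-\ell/10}=\delta/U$. A union bound over the refreshes proves accuracy.

There are at most $1+\sum_t\min\{1,\gamma_t\}$ refreshes, each costing $\mathcal O(\ell N_\eta)$. An update costs at most $4k_t$ and occurs only if $\gamma_t<1$. Summing gives the query bound. ∎

### 2.2 Dynamic minimization with a bounded initial gap

Algorithm 2 ignores the data until they have drifted enough to matter. It then descends from its current point, and returns to the origin if that descent takes too long.

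> **Algorithm 2: LazyDescent** (accuracy $\epsilon$, restart threshold $H$)
>
> Use Track with $\eta=\epsilon/8$, and set $x\gets0$. For $i=1,\dots,m$:
> 1. If $i=1$ or $\mathrm{TV}(P_i,Q)>\epsilon/(4G)$, the stage is *active*:
>    - Set $Q\gets P_i$ and $v\gets\mathrm{Track}(x,Q)$.
>    - While $\|v\|>\epsilon/2$: *move* to $x\gets x-\frac\epsilon{4L}\frac v{\|v\|}$; if this was move number $H$ of the stage, *restart* by setting $x\gets0$; then set $v\gets\mathrm{Track}(x,Q)$.
> 2. Output $x_i=x$.

**Theorem 2 (Dynamic Gradient Complexity, stationary points).** Suppose the components are $(L,G,B)$-regular, $g_i(0)-\inf g_i\le\Delta$ for all $i$, and $\epsilon\le G$. Let $N=\min\{n,G^2/\epsilon^2\}$ and $\tau=L\Delta/\epsilon^2$, and assume $\tau\ge\sqrt N$. Run Algorithm 2 with $H=\lceil32\tau\rceil$ and $U=m(2H+1)$. With probability at least $1-\delta$, we have $\|\nabla g_i(x_i)\|\le\epsilon$ for all $i$, and the number of queries is
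$$\mathcal O\Big(\sqrt N\,\tau\,W\log\frac{2m\tau}\delta\Big),\qquad\text{where }W=1+\min\Big\{\frac{BV}\Delta,\ \frac{GV}\epsilon,\ m\Big\}.$$

The algorithm needs to know neither $B$ nor $V$, and the stream may depend on its past outputs. The assumption $\tau\ge\sqrt N$ holds whenever $\epsilon\le L\Delta/G$.

*Proof.* We work on the event that the first $U$ answers of Track are accurate.

*Accuracy.* When the loop stops, $\|\nabla g_Q(x)\|\le5\epsilon/8$. By (2), every output is then $\epsilon$-stationary.

*Progress.* By smoothness, a move decreases $g_Q$ by at least
$$\frac\epsilon{4L}\Big(\|v\|-\frac\epsilon8\Big)-\frac L2\Big(\frac\epsilon{4L}\Big)^2\ \ge\ \frac{\epsilon\|v\|}{8L}\ \ge\ \max\Big\{\frac{\epsilon^2}{16L},\ \frac{\epsilon\|\nabla g_Q(x)\|}{10L}\Big\}.\tag{3}$$
At most $16\tau\le H$ moves can therefore follow a restart, and $U$ requests suffice.

*Number of moves.* Number the active stages by $k$. Let $\beta_k$ be the total variation distance between active stages $k-1$ and $k$. Then $\beta_k>\epsilon/(4G)$ and $\sum_{k\ge2}\beta_k\le V$, so there are at most $\min\{m,1+4GV/\epsilon\}$ active stages.

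Let $h_k\le H$ count the moves of active stage $k$ up to its restart, if there is one. Let $\phi_k$ be the gap at the end of the stage, and put $\phi_0=\Delta$ and $\beta_1=0$. By (2), the stage begins with gap at most $\phi_{k-1}+B\beta_k$. A restart raises the gap by at most $\Delta\le H\epsilon^2/(32L)$, and it occurs only if $h_k=H$. Hence
$$0\le\phi_k\le\phi_{k-1}+B\beta_k-h_k\frac{\epsilon^2}{32L}.$$
Summing gives $\sum_kh_k\le32\tau(1+BV/\Delta)$. Combining this with $h_k\le H$ and the count of active stages, we get $\sum_kh_k=\mathcal O(\tau W)$. There are thus $\mathcal O(\tau W)$ moves and $\mathcal O(W)$ restarts.

*Cost.* We apply Theorem 1, noting that $N_\eta=\Theta(N)$. A move costs $\mathcal O(\ell\sqrt N)$. The first request and each restart cost $\mathcal O(\ell N)=\mathcal O(\ell\sqrt N\tau)$. The changes of $Q$ together cost $\mathcal O(\ell\min\{Nm,\sqrt N\,GV/\epsilon\})$. This is also $\mathcal O(\ell\sqrt N\tau W)$, because $1\le\sqrt N\le\tau$ and, by (1), $G/\epsilon\le G^2/\epsilon^2\le4\tau B/\Delta$. ∎

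### 2.3 Dynamic minimization with the PL condition

Under the PL condition, the length of a descent is controlled by the gradient at its start. Restarts are then unnecessary.

**Theorem 3 (Dynamic Gradient Complexity, PL objectives).** Suppose the components are $(L,G,\infty)$-regular, every $g_i$ is $\mu$-PL, and $\|\nabla g_1(0)\|\le G$. Let $\kappa=L/\mu\ge1$, $\rho=G/\sqrt{\mu\epsilon}\ge2$ and $N=\min\{n,\rho^2\}$. With probability at least $1-\delta$, one can achieve $g_i(x_i)-\inf g_i\le\epsilon$ for all $i$ within either of the query budgets
$$\tilde{\mathcal O}\big(\kappa\rho\sqrt N\,(1+V)\big)\qquad\text{and}\qquad\tilde{\mathcal O}\big(m(n+\kappa\sqrt n)\big),$$
where $\tilde{\mathcal O}$ hides at most two factors of $\log(m\kappa\rho/\delta)$.

In the continual problem $g_1=f_1$, so the condition on the initial point can be arranged by $\tilde{\mathcal O}(\kappa)$ steps of gradient descent.

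*Proof.* For the first bound, run Algorithm 2 with accuracy $\epsilon'=\sqrt{2\mu\epsilon}$, $H=\infty$ and $U=\lceil36\kappa\rho m\rceil$. By the PL inequality, an $\epsilon'$-stationary point has gap at most $\epsilon$.

We count moves by the classical Łojasiewicz length argument. Suppose a move takes the gap from $\phi$ to $\phi'$. By (3) and the PL inequality,
$$\sqrt\phi-\sqrt{\phi'}\ \ge\ \frac{\phi-\phi'}{2\sqrt\phi}\ \ge\ \frac{\epsilon'\sqrt{2\mu}}{20L}.$$
A stage that begins with gradient norm $b$ begins with $\sqrt\phi\le b/\sqrt{2\mu}$, so it makes at most $10\kappa b/\epsilon'$ moves. In the first stage $b\le G$. In active stage $k\ge2$ we have $b\le5\epsilon'/8+G\beta_k\le\frac72G\beta_k$.

The number of moves is thus at most $35\kappa\rho(1+V)$, and $U$ requests suffice. By Theorem 1 the cost is $\mathcal O(\ell N+\ell\sqrt N\kappa\rho(1+V))$. The first term is dominated because $\sqrt N\le\rho$.

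For the second bound, treat each stage separately. The previous output has gradient norm at most $2G$ for the new objective. Starting there, run a single active stage with accuracy $G$, then $G/2$, and so on until the accuracy is at most $\epsilon'$. Each run begins with gradient norm at most twice its accuracy. It therefore makes at most $20\kappa$ moves and costs $\mathcal O(\ell(n+\kappa\sqrt n))$. There are $\mathcal O(m\log\rho)$ runs, among which we divide $\delta$ equally. ∎

## 3 Hard streams

We now construct instances of the continual problem with three integer parameters. There are $K$ *phases*, each phase contains a chain of $T$ *links*, and each link is spread over $M$ kinds of component. In this section an algorithm may be randomized, may query every component from the start, and may delay all of its outputs until the end. The letter $C$ denotes an absolute constant that can change from line to line.

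**Theorem 4 (Hard Streams, long chains).** There is an absolute constant $C_0$ such that, for all $M,K,T\ge1$ and $n\ge C_0\max\{M,K\}$, some distribution over streams $f_1,\dots,f_n$ has the following properties.

1. Every stream is $\big(C_0\sqrt M,\ C_0(K+\sqrt M),\ C_0(KT+\frac{K^2+M}{\sqrt M})\big)$-regular.
2. Every prefix $g_i$ is $\frac1{C_0T}$-PL and has $g_i(0)-\inf g_i\le C_0T$. Also $\nabla g_1(0)=0$.
3. For every algorithm making at most $KMT/16$ queries, there is a stage at which, with probability above $1/2$, its output has gradient norm at least $1/8$ and gap at least $T/100$.

Sections 3.1 to 3.3 prove this theorem. Section 3.4 gives a simpler variant for small condition numbers.

### 3.1 Hidden directions

Let $D=M+200T(K+KMT)$. Independently for each link $(k,t)\in[K]\times[T]$, draw a uniformly random orthonormal $M$-tuple in $\mathbb R^D$ and multiply it by $\sqrt M$. Call the result $u_{k,t,1},\dots,u_{k,t,M}$. Its average $u_{k,t}$ is a unit vector, and $\langle u_{k,t,j},u_{k,t}\rangle=1$. Subtracting $u_{k,t}$ from $u_{k,t,j}$ is thus an orthogonal projection, so
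$$\Big\|\sum_{j\in J}(u_{k,t,j}-u_{k,t})\Big\|\le\sqrt{M|J|}\qquad\text{for all }J\subseteq[M].\tag{4}$$

We account for information by revealing these vectors gradually. A link is **closed** until at least $M/2$ of its vectors have been revealed. At that moment the rest are revealed too, and the link is **open**. The links of a phase will open in order. A point $z=(z_1,\dots,z_T)\in(\mathbb R^D)^T$ **misses** in phase $k$ if $\|z_t-u_{k,t}\|>1/2$ for every closed link $(k,t)$.

**Definition 2 (Hiding Stream).** A stream built from these vectors is **hiding** if every query determines a triple $(k,j,z)$ with the following property. Whenever $z$ misses in phase $k$, the answer is given by a fixed rule that depends only on the query, the vectors of the open links, and $u_{k,t^*,j}$. Here $t^*$ is the first closed link of phase $k$, if there is one.

**Lemma 1 (Counting).** Suppose an algorithm makes at most $KMT/16$ queries to a hiding stream and outputs $w^1,\dots,w^K\in(\mathbb R^D)^T$. Then for some $k$, with probability above $1/2$, we have $\|w^k_t-u_{k,t}\|>1/2$ for more than $T/2$ indices $t$.

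*Proof.* Consider a simulated run in which every query reveals $u_{k,t^*,j}$ and is answered by the fixed rule, whether or not $z$ misses. Each query point and output of this run depends only on the algorithm's coins and on the vectors revealed earlier.

Condition on this information, and take a closed link with revealed index set $J$. The part of $u_{k,t}$ orthogonal to the link's revealed vectors is uniform on a sphere of radius $\sqrt{1-|J|/M}>1/\sqrt2$, in a subspace of dimension at least $D-M$. For $\|z_t-u_{k,t}\|\le1/2$ to hold, this part must have squared cosine at least $1/2$ with the projection of $z_t$ onto that subspace. The expected squared cosine is at most $1/(D-M)$, so the probability is at most $2/(D-M)$.

By a union bound, with probability at least $0.99$ every query point and every $w^k$ misses in its phase. On this event, induction over the queries shows that the real and simulated runs coincide.

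Opening a link takes at least $M/2$ queries, so at most $K/4$ phases have $T/2$ or more open links. The conclusion therefore holds for an expected fraction at least $0.99\cdot\frac34>\frac12$ of the phases. ∎

### 3.2 A chain with smooth components

Fix a smooth nonincreasing $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,\frac14]$, $\chi=0$ on $[\frac12,\infty)$ and $|\chi'|\le6$. For a vector $z$, write $\chi(z)=\chi(\|z\|)$. The gradient and Hessian of this function are bounded independently of the dimension. Since it is also nonnegative, $\|\nabla\chi\|^2\le C\chi$.

For $R\ge1$, let $\psi_R(z)=\chi(z/(32R))\,z$, and write $\psi=\psi_1$. The map $\psi_R$ is the identity for $\|z\|\le8R$ and vanishes for $\|z\|\ge16R$. It satisfies $\|\psi_R(z)\|\le\min\{\|z\|,16R\}$, $\|D\psi_R\|\le4$ and $\|D^2\psi_R\|\le C/R$.

For $\|u\|\le1$, put $q^R_u(z)=\frac12\|z\|^2-\langle u,\psi_R(z)\rangle+\frac12\|u\|^2$. Then
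$$\tfrac14\|z-u\|^2\le q^R_u(z)\le\|z-u\|^2\qquad\text{and}\qquad\|\nabla q^R_u(z)\|\ge\tfrac13\|z-u\|.\tag{5}$$
Indeed, $q^R_u(z)=\frac12\|z-u\|^2$ when $\|z\|\le8$. Otherwise it lies between $\frac12(\|z\|-1)^2$ and $\frac12(\|z\|+1)^2$, and its gradient has norm at least $\|z\|-4$.

We now fix a phase and drop the index $k$. For $z\in(\mathbb R^D)^T$, set
$$A_0=1,\qquad A_t=\chi(z_t-u_t),\qquad S_t=\sum_{r=t}^TA_r,\qquad b_t=16+\langle u_t,\psi(z_t)\rangle\in[0,32].$$
The **chain** $\Phi$ and the **masks** $Z_1,\dots,Z_M$ are
$$\Phi(z)=\sum_{t=1}^T\Big(\frac{33}2-A_{t-1}b_t\Big),\qquad Z_j(z)=-\sum_{t=1}^TA_{t-1}\,\chi(S_t)\,\langle u_{t,j}-u_t,\psi(z_t)\rangle.$$
The masks sum to zero. We write $Z_J=\sum_{j\in J}Z_j$.

The masks serve the following purpose. If $z$ misses, then $A_t=0$ near $z$ for all $t\ge t^*$. In $\Phi+Z_j$, the terms with $t>t^*$ are then constant, and the terms with $t<t^*$ involve only open links. Since $S_{t^*}=0$, the remaining term is
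$$\tfrac{33}2-A_{t^*-1}\big(16+\langle u_{t^*,j},\psi(z_{t^*})\rangle\big),\tag{6}$$
which involves just one vector of a closed link.

**Lemma 2 (Derivative Bounds).** We have $|\Phi|\le CT$, $\|\nabla\Phi\|\le C\sqrt T$ and $\|\nabla^2\Phi\|\le C$. Each of $|Z_J|$, $\|\nabla Z_J\|$ and $\|\nabla^2Z_J\|$ is at most $C\sqrt{M|J|}$.

*Proof.* Let primes denote derivatives along a unit direction whose blocks have norms $\omega_1,\dots,\omega_T$, and set $\omega_0=0$. Then
$$|A_t'|\le C\sqrt{A_t}\,\omega_t,\qquad|b_t'|\le C\omega_t,\qquad|A_t''|+|b_t''|\le C\omega_t^2.$$
The bounds on $\Phi$ follow from $\sum_t\omega_t\le\sqrt T$ and $\sum_t\omega_t^2=1$.

In $Z_J$, the terms with $S_t>1/2$ vanish locally. The other indices form a suffix $\mathcal T$ of $[T]$, and $\sum_{t\in\mathcal T}A_{t-1}\le3/2$. For $t\in\mathcal T$ we have $|S_t''|\le C$, and Cauchy–Schwarz gives $|S_t'|\le C\sqrt{S_t}\le C$. By (4), the factor multiplying $A_{t-1}$ is therefore bounded by $C\sqrt{M|J|}$, as are its first two derivatives. Hence
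$$|Z_J|+|Z_J'|+|Z_J''|\le C\sqrt{M|J|}\sum_{t\in\mathcal T}\big(A_{t-1}+\sqrt{A_{t-1}}\,\omega_{t-1}+\omega_{t-1}^2\big)\le C\sqrt{M|J|}.\qquad∎$$

Call a function *localized* if it is locally independent of $z_t$ wherever $\|z_t\|>16$. Both $\Phi$ and $Z_J$ are localized. For a localized $\varphi$, the long blocks of $z$ do not contribute to $\langle\nabla\varphi,z\rangle$, $\nabla^2\varphi\,z$ or $z^\top\nabla^2\varphi\,z$. We may thus bound these quantities as if $\|z\|\le16\sqrt T$.

**Lemma 3 (Landscape).** Let $E$ be a multiple of some $Z_J$ with $|E|,\|\nabla E\|\le1/200$ everywhere, and let $\Psi=\frac12\|z\|^2+\Phi+E$. Then $\Psi$ vanishes at $u=(u_1,\dots,u_T)$, and
$$0\le\Psi\le CT\|\nabla\Psi\|^2,\qquad|2\Psi-\langle\nabla\Psi,z\rangle|\le CT\|\nabla\Psi\|.\tag{7}$$
If $\|z_t-u_t\|>1/2$ for more than $T/2$ indices, then $\|\nabla\Psi(z)\|\ge1/8$ and $\Psi(z)\ge T/100$.

*Proof.* Let $r_t=\|z_t-u_t\|$. Rearranging and applying (5) gives
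$$\Psi-E=\sum_t\Big(A_{t-1}\,q^1_{u_t}(z_t)+(1-A_{t-1})\frac{\|z_t\|^2+33}2\Big)\ge\sum_t\min\Big\{\frac{r_t^2}4,1\Big\}.\tag{8}$$

Suppose first that every $r_t\le1/4$. Then $A_t=1$ and $\nabla A_t=0$ for all $t$, and $E$ vanishes near $z$ because every $S_t\ge1$. So $\Psi=\frac12\|z-u\|^2$ and $\nabla\Psi=z-u$. In particular $2\Psi-\langle\nabla\Psi,z\rangle=-\langle\nabla\Psi,u\rangle$, and (7) follows from $\|u\|=\sqrt T$.

Otherwise, let $t$ be the first index with $r_t>1/4$. Then $A_{t-1}=1$, and with $b_{T+1}=0$ we have
$$\nabla_{z_t}(\Psi-E)=\nabla q^1_{u_t}(z_t)-b_{t+1}\nabla\chi(z_t-u_t).$$
If $r_t\le1/2$, this is $z_t-u_t$ plus a nonnegative multiple of $z_t-u_t$, so its norm exceeds $1/4$. If $r_t>1/2$, the second term vanishes and (5) gives norm at least $1/6$. In both cases $\|\nabla\Psi\|\ge1/8$. Also $\Psi\ge\frac1{64}-\frac1{200}>0$ by (8).

Lemma 2 gives $\|z\|\le\|\nabla\Psi\|+C\sqrt T$, and so $\Psi\le\|\nabla\Psi\|^2+CT$. The quadratic part cancels in $2\Psi-\langle\nabla\Psi,z\rangle$, and what remains is at most $CT$ in absolute value because $\Phi+E$ is localized. Since $\|\nabla\Psi\|\ge1/8$, both parts of (7) follow.

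A point as in the last claim falls under this second case, and (8) gives $\Psi\ge\frac T{32}-\frac1{200}\ge\frac T{100}$. ∎

### 3.3 Many chains in one stream

The variable is now $x=(y,w)\in\mathbb R^K\times(\mathbb R^D)^T$, where $y$ selects a phase. Write $s=y/T$ and
$$\theta(y)=\sum_{k=1}^K\chi(s-e_k).$$
The summands have disjoint supports, so $\|\nabla\theta\|\le C/T$ and $\|\nabla^2\theta\|\le C/T^2$. When $\theta(y)>0$, let $k(y)$ be the index of the nonzero summand. Given one function $\varphi_k$ for each phase, define their **lift** by
$$\widehat\varphi(y,w)=\theta^2\,\varphi_{k(y)}(w/\theta)\quad\text{if }\theta>0,\qquad\widehat\varphi(y,w)=0\quad\text{if }\theta=0.$$
As $y$ leaves a phase, the chain of that phase shrinks to a point. This rescaling preserves its smoothness, its PL constant and its difficulty.

**Lemma 4 (Lifting).** Suppose each $\varphi_k$ is smooth and localized, with $|\varphi_k|\le c_1\sqrt T$, $\|\nabla\varphi_k\|\le c_1$ and $\|\nabla^2\varphi_k\|\le c_2$, where $c_1\le c_2\sqrt T$. Then $\|\nabla_w\widehat\varphi\|\le c_1\theta$ and $\|\nabla_y\widehat\varphi\|\le Cc_1\theta/\sqrt T$, and $\nabla\widehat\varphi$ is $Cc_2$-Lipschitz.

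*Proof.* Let $F(\theta,w)=\theta^2\varphi(z)$ with $z=w/\theta$ and $\theta>0$. Then
$$\nabla_wF=\theta\nabla\varphi,\qquad\partial_\theta F=\theta\big(2\varphi-\langle\nabla\varphi,z\rangle\big),\tag{9}$$
$$\nabla_w^2F=\nabla^2\varphi,\qquad\partial_\theta\nabla_wF=\nabla\varphi-\nabla^2\varphi\,z,\qquad\partial_\theta^2F=2\varphi-2\langle\nabla\varphi,z\rangle+z^\top\nabla^2\varphi\,z.$$
Since $\varphi$ is localized, these five quantities are bounded by $c_1\theta$, $Cc_1\theta\sqrt T$, $c_2$, $Cc_2\sqrt T$ and $Cc_2T$. On $\{\theta>0\}$, the chain rule now gives the gradient bounds and a Hessian bound of $Cc_2$.

Because $\widehat\varphi=\mathcal O(\theta^2)$, the gradient exists and vanishes on $\{\theta=0\}$. It is continuous there by the gradient bounds. If a segment meets $\{\theta=0\}$, we obtain the Lipschitz bound by comparing each endpoint with the nearest point of the segment at which $\theta=0$. ∎

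**The schedule.** Let $i_k=\lceil n/2\rceil+k\lfloor n/(2K)\rfloor$ for $0\le k\le K$. Define targets $p_i\in\mathbb R^K$ by $p_i=0$ for $i\le i_0$ and $p_{i_k}=e_k$ for $k\ge1$, interpolating linearly in between and staying constant after $i_K$. Set $\pi_i=ip_i-(i-1)p_{i-1}$. The average of $\pi_1,\dots,\pi_i$ is $p_i$. Since $\lfloor n/(2K)\rfloor\ge n/(4K)$, we have $\|\pi_i\|\le7K$.

Let $j(i)\in[M]$ be congruent to $i$ modulo $M$. If $T>M$, set $\lambda_i=1$ for all $i$. If $T\le M$, use the *warm-up* weights
$$\lambda_i=0\ \text{ for }i\le M,\qquad\lambda_i=2\ \text{ for }M<i\le2M,\qquad\lambda_i=1\ \text{ for }i>2M.$$
In both cases the prefix average $\bar\lambda_i$ lies in $[0,1]$ and equals $1$ for $i\ge2M$.

**The stream.** With $R=\max\{1,K/(T\sqrt M)\}$ and an absolute constant $\Lambda$ chosen below, define
$$f_i(y,w)=\Lambda T\Big(\tfrac12\|s\|^2-\langle\pi_i,\psi_R(s)\rangle\Big)+\tfrac12\|w\|^2+\lambda_i\big(\widehat\Phi+\widehat Z_{j(i)}\big).$$

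*Proof of Theorem 4.* **Regularity.** By Lemma 2, Lemma 4 applies to $\Phi$ with $(c_1,c_2)=(C\sqrt T,C)$, and to $Z_j$ with $c_1=c_2=C\sqrt M$. The term containing $\pi_i$ has absolute value at most $CKTR$, gradient at most $CK$, and Hessian at most $CK/(TR)\le C\sqrt M$. So each $f_i$ is $C\sqrt M$-smooth.

In a difference $f_i-f_{i'}$ the quadratics cancel, and $\widehat\Phi$ also cancels unless $T\le M$. The difference is therefore $C(K+\sqrt M)$-Lipschitz and has oscillation at most $C(KTR+\sqrt M)$. This proves part 1.

**The prefixes.** The weights $\lambda_i$ are constant on each cycle of $M$ indices, and the masks of a complete cycle cancel. After adding a constant to $g_i$, we thus have
$$g_i=\Lambda T\,q^R_{p_i}(s)+\tfrac12\|w\|^2+\widehat\varphi,\qquad\varphi=\bar\lambda_i\Phi+E,\qquad E=\frac{\lambda_i}i\,Z_{[j(i)]}.$$
By Lemma 2, $E$ and its first two derivatives are bounded by $C\lambda_i\sqrt{Mj(i)}/i$. For both choices of weights this is at most $C\min\{\sqrt T,M/i\}$. Lemma 4 then gives a constant $C_1$, independent of $\Lambda$, such that
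$$|\widehat\varphi|\le C_1T,\qquad\|\nabla_w\widehat\varphi\|\le C_1\sqrt T,\qquad\|\nabla_y\widehat\varphi\|\le C_1.$$
Set $\Lambda=64(C_1+1)$ and $r=\|s-p_i\|$. We show that $0\le g_i\le CT\|\nabla g_i\|^2$ in three cases.

*Case 1: $r\ge1/4$.* By (5),
$$g_i\ge\Lambda T/64-C_1T=T\qquad\text{and}\qquad\|\nabla_yg_i\|\ge\Lambda r/3-C_1\ge4r\ge1.$$
Also $\|w\|\le\|\nabla g_i\|+C_1\sqrt T$. Hence $g_i\le\Lambda Tr^2+\frac12\|w\|^2+C_1T\le CT\|\nabla g_i\|^2$.

*Case 2: $r<1/4$ and $\theta=0$.* Here $g_i=\frac12\Lambda Tr^2+\frac12\|w\|^2$ and $\nabla g_i=(\Lambda(s-p_i),w)$, so the claim is immediate.

*Case 3: $r<1/4$ and $\theta>0$.* Now $\|s\|>1/2$, so $p_i\ne0$ and $i>n/2$. For large $C_0$, this gives $\bar\lambda_i=1$ and $|E|,\|\nabla E\|\le1/200$. Therefore
$$g_i=\tfrac12\Lambda Tr^2+\theta^2\Psi(w/\theta)\ge0,$$
where $\Psi$ is the function of Lemma 3 for phase $k(y)$. By (9), $\nabla_wg_i=\theta\nabla\Psi$. The first part of (7) then gives $\theta^2\Psi\le CT\|\nabla_wg_i\|^2$. By (9) and the second part of (7),
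$$\|\nabla_yg_i-\Lambda(s-p_i)\|\le\frac CT\cdot\theta\cdot CT\|\nabla\Psi\|\le C\|\nabla_wg_i\|.$$
So $r\le C\|\nabla g_i\|$, and the claim follows.

The value $0$ is attained at $s=p_i$, by taking $w_t=\theta u_{k(y),t}$ if $\theta>0$ and $w=0$ otherwise. Hence $\inf g_i=0$, and $g_i$ is $\frac1{CT}$-PL. Since $\theta(0)=0$ and $p_1=0$, we also have $g_i(0)\le\Lambda T/2$ and $\nabla g_1(0)=0$. This proves part 2.

**Hardness.** The answer to a query with $\theta=0$ involves no hidden vector. For any other query $(i,x)$, the answer is determined by the value and gradient of $\Phi+Z_{j(i)}$ in phase $k(y)$ at $z=w/\theta$. By (6), the stream is hiding.

Apply Lemma 1 to the $w$-parts of the outputs at stages $i_1,\dots,i_K$. For some $k$, with probability above $1/2$, the output at stage $i_k$ has $\|w_t-u_{k,t}\|>1/2$ for more than $T/2$ indices. If $\|s-e_k\|\ge1/4$, Case 1 gives gradient norm at least $1$ and gap at least $T$. Otherwise $\theta=1$ and $k(y)=k$, and Lemma 3 gives gradient norm at least $1/8$ and gap at least $T/100$. This proves part 3. ∎

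### 3.4 Well-conditioned streams

Theorem 4 gives a condition number of order $T\sqrt M$. To go below $\sqrt M$, we use one link per phase and place the phases farther apart.

**Theorem 5 (Hard Streams, single links).** After enlarging $C_0$, the following holds for all $M,K\ge1$, $R\ge C_0$ and $n\ge C_0\max\{M,K\}$. There is a distribution over $\big(1+C_0\sqrt M/R,\ C_0(RK+\sqrt M),\ \infty\big)$-regular streams whose prefixes are $\frac12$-PL and which have $\nabla g_1(0)=0$. For every algorithm making at most $KM/16$ queries, there is a stage at which its output has gap above $1/100$ with probability above $1/2$.

*Proof.* Take $T=1$, drop the index $t$, and use the same schedule with the warm-up weights. Define
$$f_i(y,w)=\tfrac12\|y\|^2-R\langle\pi_i,y\rangle+\tfrac12\|w\|^2-R\sum_{k=1}^K\chi(y/R-e_k)\,\big\langle\lambda_iu_{k,j(i)},\psi(w/R)\big\rangle.$$
The last term has gradient at most $C\sqrt M$ and Hessian at most $C\sqrt M/R$, which gives regularity. An answer involves at most one hidden vector, so the stream is hiding. Since $\pi_1=0$ and $\lambda_1=0$, we have $\nabla g_1(0)=0$.

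The prefix $g_i$ has the same form, with $\pi_i$ replaced by $p_i$ and $\lambda_iu_{k,j(i)}$ replaced by its prefix average $\bar u_{k,i}$. This average is zero for $i\le M$. By (4), it is within $2M/i$ of $\bar\lambda_iu_k$ afterwards. So $\|\bar u_{k,i}\|\le3$ and $\|\nabla^2g_i-I\|\le C/R\le1/2$. Thus $g_i$ is $\frac12$-strongly convex, and hence $\frac12$-PL.

At $i=i_k$, the point $(Re_k,\bar u_{k,i})$ is stationary, so it is the minimizer. Moreover $\|\bar u_{k,i}-u_k\|\le4M/n\le1/4$. An output with $\|w-u_k\|>1/2$ therefore has gap at least $\frac14\|w-\bar u_{k,i}\|^2>1/64$. Lemma 1 completes the proof. ∎

## 4 Application: Stationary points of every prefix

We now match the two sides for the continual problem. The upper bounds below hold at all stages simultaneously with high probability. The lower bounds hold in sufficiently high dimension, against any algorithm that is correct with probability at least $1/2$ at each fixed stage of each instance. By Markov's inequality, they also cover guarantees in expectation.

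To fit the hard streams to given parameters, we replace each $f_i$ by $x\mapsto(\sigma^2/\nu)f_i(\nu x/\sigma)$. This multiplies gradients by $\sigma$, smoothness and PL constants by $\nu$, and values by $\sigma^2/\nu$.

**Corollary 6 (Continual Minimization, stationary points).** Consider $(L,G,B)$-regular streams with $g_i(0)-\inf g_i\le\Delta$ for all $i$, where $\Delta\le B\le\infty$ and (1) holds. Let $N=\min\{n,G^2/\epsilon^2\}$. Suppose $n$, $G/\epsilon$ and $L\Delta/(\epsilon^2\sqrt N)$ exceed a sufficiently large absolute constant. Then the query complexity of outputting an $\epsilon$-stationary point of every prefix is
$$\tilde\Theta\Big(\frac{\sqrt N\,L\Delta}{\epsilon^2}\cdot\min\Big\{\frac B\Delta,\ \frac G\epsilon,\ n\Big\}\Big).$$

*Proof.* The upper bound is Theorem 2 with $m=n$ and $V\le\log n$.

For the lower bound, let $c>0$ be a small absolute constant, write $\tau=L\Delta/\epsilon^2$, and assume $n,\ G/\epsilon,\ \tau/\sqrt N\ge1/c$. Apply Theorem 4 with
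$$M=\lceil cN\rceil,\qquad T=\lceil c\tau/\sqrt N\rceil,\qquad K=\big\lceil c\min\{B/\Delta,G/\epsilon,n\}\big\rceil,$$
and rescale by $\sigma=9\epsilon$ and $\nu=L/(C_0\sqrt M)$. We have $M\le2cN$, $T\le2c\tau/\sqrt N$ and $K\le2\min\{B/\Delta,cG/\epsilon,cn\}$. For small $c$, this gives $n\ge C_0\max\{M,K\}$. The components are $L$-smooth, and the other requirements hold as follows.

- Differences have Lipschitz constant at most $9C_0(K+\sqrt M)\epsilon\le G$.
- Initial gaps are at most $81C_0^2T\sqrt M\epsilon^2/L\le\Delta$.
- By (1), oscillations are at most $81C_0^2(KT\sqrt M+K^2+M)\epsilon^2/L\le81C_0^2(4cB+6cG^2/L)\le B$.

With at most $KMT/16$ queries, some output has gradient norm at least $9\epsilon/8$ with probability above $1/2$. The product $KMT$ has the claimed order. ∎

Taking $K=1$ gives $i_1=n$, so the first factor in Corollary 6 is already necessary for the final sum alone. The second factor is therefore the price of solving every prefix.

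For losses in $[0,B/2]$ and a regularizer minimized at the origin, we may take $\Delta=B$. The whole stream then costs $\tilde{\mathcal O}(\sqrt n\,LB/\epsilon^2)$. At the other extreme, when $B=\infty$, it is optimal up to logarithmic factors to retrain from scratch whenever the data grow by a factor $1+\Theta(\epsilon/G)$.

## 5 Application: Global minimizers of every PL prefix

The long chains of Theorem 4 match Theorem 3 when the condition number is large. The single links of Theorem 5 match it when the condition number is small.

**Corollary 7 (Continual Minimization, PL objectives).** Consider $(L,G,\infty)$-regular streams with $\mu$-PL prefixes and $\|\nabla g_1(0)\|\le G$. Suppose $n$, $\kappa=L/\mu$ and $\rho=G/\sqrt{\mu\epsilon}$ exceed a sufficiently large absolute constant. Then the query complexity of outputting a point of gap at most $\epsilon$ for every prefix is
$$\tilde\Theta\big(\min\{\kappa\rho^2,\ \kappa\rho\sqrt n,\ n^2+\kappa n^{3/2}\}\big).$$

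*Proof.* With $N=\min\{n,\rho^2\}$, the expression equals $\min\{\kappa\rho\sqrt N,\ n(n+\kappa\sqrt n)\}$. The upper bound is Theorem 3. For the lower bound, let $c>0$ be a small absolute constant and assume $n,\rho,\kappa\ge c^{-2}$.

*Suppose $\kappa\ge c\sqrt N$.* Apply Theorem 4 with
$$M=\lceil c^2\min\{N,\kappa^2\}\rceil,\qquad T=\lfloor\kappa/(C_0^2\sqrt M)\rfloor\ge1,\qquad K=\lceil c\min\{n,\rho\}\rceil,$$
and rescale by $\nu=C_0T\mu$ and $\sigma^2=200C_0\mu\epsilon$. The prefixes are $\mu$-PL, and the smoothness constant is at most $C_0^2T\sqrt M\mu\le L$. Differences have Lipschitz constant at most $C_0(K+\sqrt M)\sigma\le G$. The gap $T/100$ becomes $2\epsilon$.

Since $M\ge c^4N$, the number of queries must be $\Omega(KMT)=\Omega(\min\{n,\rho\}\,\kappa\sqrt N)$. This suffices if $n\ge\rho$. If $n<\rho$, then $N=n$ and $\kappa\sqrt n=\Omega(n+\kappa\sqrt n)$, so it again suffices.

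*Suppose $\kappa<c\sqrt N$.* Apply Theorem 5 with
$$M=\lceil c^2N\rceil,\qquad R=4C_0\sqrt M/\kappa\ge C_0,\qquad K=\big\lceil c\min\{n,\rho\kappa/\sqrt N\}\big\rceil,$$
and rescale by $\nu=2\mu$ and $\sigma^2=200\mu\epsilon$. The prefixes are $\mu$-PL, and the smoothness constant is at most $2\mu(1+\kappa/4)\le L$. Since $RK\le16C_0c^2\rho$ and $\sqrt M\le2c\rho$, differences are $G$-Lipschitz. The gap $1/100$ becomes $\epsilon$.

The number of queries must be $\Omega(KM)=\Omega(\min\{nN,\ \kappa\rho\sqrt N\})$. If $N=n$, then $nN=\Omega(n(n+\kappa\sqrt n))$. If $N=\rho^2$, then $nN\ge\rho^4\ge\kappa\rho\sqrt N$. The claim follows in both cases. ∎

For fixed $L,G,\mu$ and accuracy $\epsilon=1/n$, the cost is $\tilde\Theta(n)$, or polylogarithmically many gradients per arrival on average. The earlier $\mathcal O(n/\sqrt\epsilon)$ bound gives $\mathcal O(n^{3/2})$ at this accuracy.

## 6 Conclusion

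We determined the query complexity of nonconvex continual finite-sum minimization up to logarithmic factors, both for stationary points and under the PL condition. The upper bounds charge gradient estimation to the joint path length of the iterate and the data. The lower bounds place many chains in one stream and switch between them by rescaling, which keeps every prefix PL.

Several questions remain. Our stationarity result does not cover the low-accuracy range $L\Delta/\epsilon^2\ll\sqrt N$, and its lower bound assumes $B\ge\Delta$. Our hard instances need polynomially large dimension and a shared quadratic term, so low-dimensional or globally bounded components may be easier. It would also be interesting to remove the logarithmic factors and to maintain approximate local minima.

## A Preliminaries on vector martingales

We use the following form of an inequality of Pinelis (1994). We include the proof because our increment bounds are chosen adaptively.

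**Lemma 5 (Martingale Concentration).** Let $X_0=0,X_1,\dots$ be a martingale in $\mathbb R^d$ with $\|X_r-X_{r-1}\|\le b_r$, where $b_r$ is predictable and $\sum_rb_r^2\le s^2$ almost surely. Then
$$\mathbb P\Big[\sup_r\|X_r\|\ge\eta\Big]\le2e^{-\eta^2/(2s^2)}.$$

*Proof.* Let $x$ be fixed, and let $\xi$ have mean zero and norm at most $b$. Then $\|x+\xi\|^2\le\|x\|^2+b^2+2\langle x,\xi\rangle$, where $\langle x,\xi\rangle$ has mean zero and lies in $[-b\|x\|,b\|x\|]$. The function $t\mapsto\cosh\sqrt t$ is convex and increasing, so
$$\mathbb E\cosh\|x+\xi\|\le\tfrac12\cosh(\|x\|+b)+\tfrac12\cosh(\|x\|-b)\le e^{b^2/2}\cosh\|x\|.$$
For every $\lambda>0$, the process $\cosh(\lambda\|X_r\|)\exp(-\frac{\lambda^2}2\sum_{l\le r}b_l^2)$ is therefore a nonnegative supermartingale starting at $1$. Ville's inequality bounds the probability in question by $e^{\lambda^2s^2/2}/\cosh(\lambda\eta)\le2e^{\lambda^2s^2/2-\lambda\eta}$. Take $\lambda=\eta/s^2$. ∎
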